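# Is the uniform distribution least favourable for small directional tolerance regions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest cap containing $k$ of $n$ observations on the sphere $S^d$ is used as a tolerance region with coverage $t$. We study its error probability over all absolutely continuous distributions, for finite $n$ and $t\ge 1/2$. On the circle the uniform distribution is least favourable. We show that on $S^2$ it is not, for every $t>1/2$, when $n-k$ is fixed and $n$ is large. However, no distribution on $S^2$ is worse by more than a universal factor: we determine the worst-case error probability up to constants, for all $n$, $k\ge2$ and $t\ge1/2$. For $d\ge3$ there is no such factor. As $n\to\infty$ and then $t\to1$, a distribution-free guarantee needs $\sqrt{\lceil d/2\rceil}$ times as many observations in excess of $nt$ as the uniform distribution does.

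*Mathematics Subject Classification (2020):* 62G15, 62H11, 60D05, 52B05.

*Key words:* tolerance region, directional data, minimum volume set, least favourable distribution, upper bound theorem, chaining.

## 1 Introduction

The tolerance regions of Wilks (1941) and Tukey (1947) have a distribution-free confidence level, but they need not be small. Di Bucchianico, Einmahl and Mushkudiani (2001) therefore proposed the smallest set in a given class that contains $k$ of the $n$ observations. Mushkudiani (2000) developed this method for arcs and caps. With $k=\lceil nt+q\sqrt n\rceil$, her region has coverage at least $t$ with limiting probability $\Phi(q/\sqrt{t(1-t)})$, where $\Phi$ is the standard normal distribution function.

That theorem assumes that the population has a unique smallest cap of probability $t$, which excludes, for example, every antipodally symmetric distribution. It is also asymptotic: the simulated confidence levels in its Table 1 range from 89.9% to 94.3%, for a nominal 95%.

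On the circle, both difficulties are removed by choosing $k$ under the uniform distribution. The probability integral transform shows that this choice is valid for every distribution. The same reduction underlies the procedures of Frey (2010, 2013) on the line. We ask whether it remains valid on spheres. This is plausible, because under uniformity the smallest cap containing $k$ observations is also the one with least coverage.

Let $\psi(P)$ be the probability under $P$ that the smallest cap has coverage below $t$. Let $\alpha$ be the corresponding probability for a cap whose centre is fixed in advance; it does not depend on $P$. For absolutely continuous $P$, $2\le k\le n$ and $1/2\le t<1$, we prove the following.

* On $S^2$, both $\sup_P\psi(P)$ and the value under uniformity lie within universal constant factors of
$$\min\Big\{1,\ \frac{\alpha\log^2(e/\alpha)}{1-t}\Big\}.$$
* On $S^2$, for each $t>1/2$, there are analytic densities arbitrarily close to the uniform one that are strictly worse when $n-k$ is fixed and $n$ is large.
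* On $S^d$, as $t\to1$, the worst-case confidence changes from $0$ to $1$ at $\alpha=(1-t)^{\lceil d/2\rceil+o(1)}$. Under uniformity it changes at $\alpha=(1-t)^{1+o(1)}$. Thus for $d\ge3$ a cap calibrated under uniformity can have confidence arbitrarily close to zero.

Distribution-free guarantees for minimum volume sets were given by Scott and Nowak (2006), using Vapnik-Chervonenkis (VC) theory. Among general VC inequalities, those of Talagrand (1994) have sharp polynomial factors, with the exponent appropriate to sets of probability $1/2$. Those of Li, Long and Srinivasan (2001) and Kupavskii and Zhivotovskiy (2020) adapt to small sets, but determine the sample size only up to a constant factor. That factor is what separates the two thresholds above.

For uniform data and fixed $n-k$, the limit law of the coverage follows from the covering theory of Janson (1986). Sharp worst-case bounds are also known for LP-type rules whose output is reproduced by a small subsample; see Calafiore (2026). A smallest cap that exceeds a hemisphere is not reproduced by its boundary points.

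Section 2 fixes the notation and collects the geometric facts. Section 3 contains the theorems and their proofs. Section 4 gives a numerical example and states what is left open.

## 2 The setup

Let $\sigma$ be the uniform probability measure on the unit sphere $S^d\subset\mathbb R^{d+1}$, and let $\mathcal P$ be the class of distributions with a density with respect to $\sigma$. The observations $X_1,\dots,X_n$ are i.i.d. with law $P\in\mathcal P$, and $N(H)$ is the number of them in a set $H$. For $2\le k\le n$, let $C_{n,k}$ be a closed cap of least area containing at least $k$ observations, with any ties broken measurably. For $1/2\le t<1$ put
$$\psi(P)=\mathbb P\{P(C_{n,k})<t\},\qquad s=1-t,\quad j=n-k,\quad \mu=ns,\quad m=\lceil d/2\rceil .$$
The complement $H_n$ of $C_{n,k}$ is a largest open cap containing at most $j$ observations, and $\psi(P)=\mathbb P\{P(H_n)>s\}$.

Write $b(y;n,x)$ and $B(y;n,x)$ for the binomial probability function and distribution function. Then
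$$\alpha=B(j;n,s),\qquad\text{and we set}\qquad \Lambda=\log(e/\alpha).$$
The letters $c,K$ denote positive constants that depend only on $d$ and may change from line to line.

We use three facts about counts. First, the counts of disjoint sets are negatively associated (Joag-Dev and Proschan (1983)). So the probability that they are all at most given levels, or all above given levels, is at most the product of the marginal probabilities. In particular,
$$B(j;n,rs)\le B(j;n,s)^r\qquad(r\in\mathbb N,\ rs\le1).\tag{1}$$

Second, let $I(y;x)=y\log\frac{y}{nx}+(n-y)\log\frac{n-y}{n(1-x)}$. For integers $0\le y\le nx$,
$$\Phi\big(-\sqrt{2I(y;x)}\big)\le B(y;n,x)\le e^{-I(y;x)},\qquad \frac{(nx-y)^2}{2nx}\le I(y;x)\le\frac{(nx-y)^2}{nx(1-x)}.\tag{2}$$
The first inequality is proved in Zubkov and Serov (2013); the others are standard.

Third, suppose $P(H)=P(H')=s$ and $P(H\setminus H')=\epsilon$. Given $N(H)=y\le\mu$, the count $N(H')$ is a sum of independent $\mathrm{Bin}(y,1-\epsilon/s)$ and $\mathrm{Bin}(n-y,\epsilon/(1-s))$ variables. It has
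$$\text{mean}\quad y+\frac{\epsilon(\mu-y)}{s(1-s)}\quad\text{and variance at most}\quad 3n\epsilon,\tag{3}$$
and it increases stochastically with $y$ if $\epsilon\le s(1-s)$.

Next we describe the possible values of $H_n$. The *candidates* of $d+1$ points in general position are the two open caps bounded by the hyperplane through them. For $2\le i\le d$, the single candidate of $i$ points is the complement of the smallest closed cap having them all on its boundary. For a set $\mathcal A$ of caps, let $\nu_i(\mathcal A)$ be the expected number of candidates of $X_1,\dots,X_i$ in $\mathcal A$.

**Lemma 1** *Let $P\in\mathcal P$.*

*(a) Almost surely $H_n$ is a candidate of the observations on its boundary, and $N(H_n)=j$.*

*(b) For $2\le i\le d+1$ and $0<x\le1$, we have $\nu_i\{H:P(H)\le x\}\le Kx^{i-\kappa}$ with $\kappa=m$. If $P=\sigma$, this also holds with $\kappa=1$.*

*(c) If $d=2$, the image of $\nu_3$ under $H\mapsto P(H)$ has density $12x(1-x)$.*

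*(d) For every open cap $H$ and $0<\delta\le1$,*
$$\nu_{d+1}\{H':P(H\triangle H')\le\delta\}\ge(\delta/(d+1))^{d+1}.$$

Part (a) is in Mushkudiani (2000) for $d=2$. The other parts are continuous forms of, respectively, the sampling argument of Clarkson and Shor (1989), the circle count of Lee (1982), and the packing argument of Chazelle and Welzl (1989).

**Proof** *(a)* Almost surely the number $i\ge1$ of boundary observations is at most $d+1$. Suppose $i\le d$. Then $C_{n,k}$ is locally smallest among the caps with these points on their boundary. The centres of such caps form a great subsphere of positive dimension, on which the cosine of the radius is a nonzero linear function. This function has a single local maximum, so $C_{n,k}$ is the smallest such cap. Since $k\ge2$, this excludes $i=1$.

If $C_{n,k}$ contained more than $k$ observations, we could ignore one boundary point. By the same argument, $C_{n,k}$ would be the smallest cap through the remaining ones. The ignored point lies on the boundary of that cap with probability zero.

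*(b)* We may assume $x<1/2$. Take $n'=\lceil(d+2)/x\rceil$ observations. Each empty candidate determines its own face of their convex hull. By the upper bound theorem (McMullen (1970)), a polytope in $\mathbb R^{d+1}$ with $n'$ vertices has at most $K(n')^m$ faces. Therefore
$$\binom{n'}{i}(1-x)^{n'}\,\nu_i\{P(H)\le x\}\le K(n')^m,$$
which proves the first claim. If $X_1,\dots,X_i$ lie on the boundary of a cap with $\sigma(H)\le x$, they lie in the cap of area at most $2^dx$ about $X_1$ obtained by doubling the radius. This proves the second claim.

*(c)* By Euler's formula, $n'\ge3$ points in general position on $S^2$ have exactly $2n'-4$ empty three-point candidates. Hence
$$\binom{n'}3\int(1-P(H))^{n'-3}\,\nu_3(dH)=2n'-4 .$$
The density $12x(1-x)$ satisfies these equations, and they determine all moments.

*(d)* Write $H=\{\phi_0>0\}$ with $\phi_0$ affine. Let $i\le d+1$, and suppose the nonzero affine function $\phi_{i-1}$ vanishes at $X_1,\dots,X_{i-1}$. Choose measurably an affine function $\chi$ that also vanishes there and is linearly independent of $\phi_{i-1}$. As $\theta$ runs through $(0,\pi)$, the function $\phi_{i-1}\cos\theta+\chi\sin\theta$ changes sign exactly once at almost every point. Let $\phi_i$ be the member that vanishes at $X_i$.

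By the probability integral transform, $P(\{\phi_i>0\}\triangle\{\phi_{i-1}>0\})$ is uniform on $(0,1)$, given $X_1,\dots,X_{i-1}$. So all $d+1$ of these distances are at most $\delta/(d+1)$ with probability $(\delta/(d+1))^{d+1}$. Finally, $\{\phi_{d+1}>0\}$ is a candidate of $X_1,\dots,X_{d+1}$. □

## 3 Main results

We begin with the upper bounds. Their constants do not depend on $n$, $k$, $t$ or $P$.

**Theorem 1** *For $2\le k\le n$, $1/2\le t<1$ and $P\in\mathcal P$,*
$$\psi(P)\le Ks^{-m}\Lambda^{d+1}\alpha\qquad\text{and}\qquad\psi(\sigma)\le Ks^{-1}\Lambda^{d+1}\alpha .$$
*If $d=2$, then moreover $\psi(P)\le Ks^{-1}\Lambda^2\alpha$.*

The proof needs the scale on which the binomial tail changes by a constant factor. Put $\Delta=\mu-j$. When $\Delta>0$, put $\lambda=\Delta^2/\mu$ and $h=\mu/\Delta\ge1$, so that $\Delta=\lambda h$ and $\mu=\lambda h^2$.

**Lemma 2** *For each $\lambda_0\ge4$ there is $\bar\alpha>0$ such that $\alpha\le\bar\alpha$ implies $\Delta>0$, $\lambda\ge\lambda_0$ and $c\Lambda\le\lambda\le2\Lambda$. In that case, for integers $u\ge0$:*

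*(a) $B(j-u;n,s)\le e^{-u/h}\alpha$;*

*(b) $B(j+u;n,s)\le e^{9(1+u/h)}\alpha$, provided $j\ge\mu/2$.*

**Proof** If $j\ge\mu$, then $\alpha\ge1/2$. Otherwise (2) gives $\Phi(-2\sqrt\lambda)\le\alpha\le e^{-\lambda/2}$, which proves the first assertion. Abbreviate $b(y)=b(y;n,s)$. Then
$$\frac{b(y)}{b(y-1)}=\frac{(n-y+1)s}{y(1-s)}=1+\frac{(n+1)s-y}{y(1-s)} .$$
For $1\le y\le j$ this ratio is at least $\mu/j\ge e^{1/h}$, which gives (a).

Suppose $j\ge\mu/2$ and $y\ge j-h$. Then $y\ge3\mu/8$ and $(n+1)s-y\le3\Delta/2$, so the ratio is at most $1+8/h$. Since $b$ increases up to $j$, we have $b(j-\lceil h\rceil+1)\le\alpha/h$. Each of $b(j+1),\dots,b(j+u)$ is therefore at most $(\alpha/h)e^{8+8u/h}$. Summing gives (b). □

**Proof of Theorem 1** Take $\kappa$ as in Lemma 1(b). Let $D=2$ if $d=2$, and $D=d+1$ otherwise. We show that $\psi(P)\le Ks^{-\kappa}\Lambda^D\alpha$. This is trivial when $\alpha$ exceeds a constant. So we assume that $\alpha$ is sufficiently small and $\lambda$ sufficiently large, in terms of $d$.

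*Step 1: nets.* For $0<\delta\le s$, the open caps of probability $s$ have a $\delta$-net, for the distance $P(H\triangle H')$, of size at most
$$Ks^{-\kappa}(s/\delta)^D.\tag{4}$$
Indeed, take such caps at mutual distances greater than $\delta$. The balls of radius $\delta/2$ about them are disjoint, and each has $\nu_{d+1}$-measure at least $c\delta^{d+1}$ by Lemma 1(d). They lie in $\{H:|P(H)-s|\le\delta/2\}$. This set has measure at most $Ks^{d+1-\kappa}$ by Lemma 1(b), and at most $Ks\delta$ when $d=2$ by Lemma 1(c). (For $D=d+1$, bound (4) is a form of the shallow packing lemma; see Ezra (2014).)

*Step 2: counting candidates.* For an integer $a\ge0$, put
$$M(a)=\sum_{i=2}^{d+1}n^i\int_{\{P(H)>s\}}b(j;n-i-a,P(H))\,\nu_i(dH),\qquad\alpha_a=B(j;n-d-1-a,s).$$
We claim that if $\alpha_a\le1/2$ and $a+d+1\le n/2$, then
$$M(a)\le Ks^{-\kappa}\mu^D\alpha_a.\tag{5}$$
On the block $2^rs<P(H)\le2^{r+1}s$, the integrand is at most $\alpha_a^{2^r}$ by (1). Applying Lemma 1(b) and summing over $r\ge0$ bounds the $i$-th term by $Ks^{-\kappa}\mu^i\alpha_a$. As $\mu\ge1$, only the term $d=2$, $i=3$ needs improvement. Put $n'=n-3-a$ and use Lemma 1(c) with
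$$\int_x^1b(j;n',y)\,dy=\frac{B(j;n'+1,x)}{n'+1}.$$
The $r$-th block then contributes at most $Kn^22^rs\,\alpha_a^{2^r}$. The sum is at most $Ks^{-1}\mu^2\alpha_a$, and (5) follows.

If $j<\mu/2$, then $\mu\le4\lambda$. Also $\alpha_0\le2^{d+1}\alpha$, and $\psi(P)\le M(0)$ by Lemma 1(a). So (5) finishes this case. From now on $j\ge\mu/2$, and hence $h\ge2$.

*Step 3: chaining.* We combine chaining with conditioning, as Adler and Samorodnitsky (1987) do for Gaussian processes. Let $R=\lceil\log_2h\rceil$ and $\tau_r=2^{-r}h$ for $0\le r\le R$, so that $1/2<\tau_R\le1$. By (4) there are $(\tau_r^2/n)$-nets $\mathcal N_r$ with
$$|\mathcal N_r|\le Ks^{-\kappa}\lambda^D4^{rD}.$$
For $r\ge1$, give each $H\in\mathcal N_r$ a parent $H^-\in\mathcal N_{r-1}$ within distance $\tau_{r-1}^2/n$. Choose $A\ge3$ with $e^{-(A-2)/14}\le4^{-D-1}$, and define
$$a=\lceil h\rceil,\qquad j_R=j+a+d+1,\qquad j_{r-1}=j_r+\lceil Ar\tau_r\rceil .$$
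Then $j_0\le j+Kh$. Hence $B(j_0;n,s)\le K\alpha$ by Lemma 2(b), and $j_0\le\mu$ because $\lambda$ is large.

Let $H\in\mathcal N_r$ with $r\ge1$, and apply (3) with $\epsilon\le2\tau_r^2/n$. Given $N(H)=j_r$, the count $N(H^-)$ has mean at most $j_r+4\tau_r^2/h\le j_r+2\tau_r$ and variance at most $6\tau_r^2$. Since $\tau_r>1/2$, Bernstein's inequality bounds the conditional probability of $N(H^-)>j_{r-1}$ by $e^{-(A-2)r/14}$. By stochastic monotonicity, this bound also holds given any smaller value of $N(H)$. Thus
$$\mathbb P\{N(H)\le j_r,\ N(H^-)>j_{r-1}\}\le K\alpha\,4^{-r(D+1)}.\tag{6}$$
Suppose some $H\in\mathcal N_R$ has $N(H)\le j_R$, and follow its parents. Either an event in (6) occurs, or some member of $\mathcal N_0$ has count at most $j_0$. A union bound gives
$$\mathbb P\{N(H)\le j_R\text{ for some }H\in\mathcal N_R\}\le Ks^{-\kappa}\lambda^D\alpha.\tag{7}$$

*Step 4: from the net to $H_n$.* A cap $H$ with $P(H)>s$ contains a concentric cap of probability $s$. So we can assign to it a cap $H^*\in\mathcal N_R$ with $P(H^*\setminus H)\le1/n$.

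Suppose $P(H_n)>s$ and the event in (7) does not occur. Then $H_n^*\setminus H_n$ contains at least $a$ observations besides those on the boundary of $H_n$. Sum over the choices of the boundary observations and of these $a$ observations. By Lemma 1(a), the probability is at most
$$\binom na n^{-a}M(a)\le\frac{M(a)}{a!}.$$
We have $\alpha_a\le B(j_R;n,s)\le K\alpha\le1/2$ and $a+d+1\le j_R\le\mu\le n/2$, so (5) applies. Since $\mu^D=\lambda^Dh^{2D}\le K\lambda^Da!$, this probability is also at most $Ks^{-\kappa}\lambda^D\alpha$. □

The next theorem shows that the powers of $s$ cannot be improved, and that for $d=2$ neither can the power of $\Lambda$.

**Theorem 2** *(a) For $2\le k\le n$ and $1/2\le t<1$,*
$$\psi(\sigma)\ge1-e^{-c\alpha/s}\qquad\text{and}\qquad\psi(\sigma)\ge c\min\{1,\ s^{-1}\Lambda^d\alpha\}.$$

*(b) If $s\le1/(12m)$, there is $P_t\in\mathcal P$ with a bounded density, depending only on $t$ and $d$, such that for all $2\le k\le n$,*
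$$\psi(P_t)\ge1-m\exp\big(-c\,s^{-1}\alpha^{1/m}\Lambda^{-3/2}\big).$$

**Proof** *(a)* If a fixed open cap of area $s$ contains at most $j$ observations, then almost surely so does a slightly larger cap, and hence $\sigma(H_n)>s$. In particular $\psi(\sigma)\ge\alpha$. There are at least $c/s$ disjoint caps of area $s$, so negative association gives the first inequality.

For the second we may assume $\alpha\le\bar\alpha$, with $\lambda_0=4$ in Lemma 2. Let $r$ be the angular radius of a cap of area $s$. Centre such caps at the points of a maximal $(r/\lambda)$-separated set. Their number $Z$ is at least $c\lambda^d/s$. Let $W$ count those that contain at most $j$ observations, so $\mathbb EW=Z\alpha$.

Take two of these caps, $H$ and $H'$, with centres at distance $\theta$. If $\theta>2r$ they are disjoint, and both are counted with probability at most $\alpha^2$. If $\theta\le2r$, then $\rho=\sigma(H\setminus H')/s\ge c\theta/r$. Lemma 2(a) gives
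$$\mathbb P\{N(H)<j-\rho\Delta/2\}\le\alpha e^{-\rho\lambda/2}.$$
Given $N(H)=y\in[j-\rho\Delta/2,j]$, the count $N(H')$ has mean at least $j+\rho\Delta/2$ and variance at most $3\mu\rho$, by (3). By Bernstein's inequality it is at most $j$ with probability at most $e^{-\rho\lambda/26}$. So both caps are counted with probability at most $2\alpha e^{-c\lambda\theta/r}$.

For $u\ge1$, at most $Ku^d$ centres lie within distance $ur/\lambda$ of a given one. Hence $\mathbb EW^2\le Z\alpha(K+Z\alpha)$, and
$$\psi(\sigma)\ge\mathbb P\{W>0\}\ge\frac{Z\alpha}{K+Z\alpha}.$$

*(b)* Write $\mathbb R^{d+1}=\mathbb C^m$ for odd $d$, and $\mathbb R^{d+1}=\mathbb C^m\times\mathbb R$ for even $d$. Let $L=\lfloor1/(4ms)\rfloor\ge3$. On the unit circle of each complex coordinate, call the $L$-th roots of unity *heavy* and their rotations by $\pi/L$ *light*. For even $d$, the two poles are also heavy.

Around these points take disjoint open caps of radius $\eta$, called clusters. Let $P_t$ give mass $s/m$ to each light cluster and divide the rest equally among the heavy clusters, uniformly within each cluster. The light mass totals at most $1/4$, and there are at most $1/(2s)$ heavy clusters. So each heavy cluster has mass greater than $s$.

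The polytope $Q=\{v:\langle v,z\rangle\le1\text{ for all heavy }z\}$ is a product of $m$ regular $L$-gons, and of $[-1,1]$ if $d$ is even. Its vertices have a common norm $\varrho$, and all its other points have smaller norm. A vertex $v$ selects one light point $z$ on each circle, with $\langle v,z\rangle=\sec(\pi/L)>1$, and every selection occurs. All other light or heavy points satisfy $\langle v,z\rangle\le1$. For small $\gamma>0$, and $\eta$ small in terms of $\gamma$, the cap
$$T_v=\{x:\langle v,x\rangle>1+\gamma\}$$
therefore meets only the $m$ selected clusters.

We claim that, for sufficiently small $\gamma$ and $\eta$, every open cap at least as large as $T_v$ contains a heavy cluster or the closures of $m$ light clusters. If not, let $\gamma,\eta\to0$ and pass to a limit $\{x:\langle u,x\rangle>\xi\}$ of counterexamples, with $|u|=1$. Then $\xi\le1/\varrho$, and $\langle u,z\rangle\le\xi$ for all heavy $z$. The origin is interior to the convex hull of the heavy points, so $\xi>0$. Thus $u/\xi$ lies in $Q$ and has norm at least $\varrho$, so it is a vertex. The limit cap then contains $m$ light points in its interior, a contradiction. Fix such $\gamma$ and $\eta$.

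If $N(T_v)\le j$ for some $v$, the claim applies to $H_n$ and gives $P_t(H_n)>s$ almost surely. The inequality is strict in the case of $m$ light clusters because the boundary of $H_n$ passes through an observation, which lies in a further open cluster.

Put $p=s/m$, $y=\min(j,\mu)/m$ and $j'=\lfloor y\rfloor$. Some $T_v$ has count at most $j$ as soon as each circle has a light cluster with count at most $j'$. By negative association,
$$\psi(P_t)\ge1-m\exp\{-L\,B(j';n,p)\}.\tag{8}$$
Joint convexity of $I$ and (2) give $I(y;p)\le I(my;s)/m\le\Lambda/m$. Moreover,
$$I(j';p)-I(y;p)\le\int_{j'}^y\log(2np/x)\,dx .$$
If $y\ge\max(np/2,2)$, this integral is at most $\log8$. Otherwise either $np<4$, or $j<\mu/2$ and then $\mu\le8\Lambda$ by (2). In both cases $np\le8\Lambda$, and the integral is at most $\log(16e\Lambda)$. The lower bound in (2) now yields $B(j';n,p)\ge c\,\alpha^{1/m}\Lambda^{-3/2}$. Insert this in (8). □

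We now express these bounds in terms of the correction $q$. Fix $\beta\in(0,1)$ and take $k=\lceil nt+q\sqrt n\rceil$. Let $q^*(t)$ be the infimum of those $q$ for which $\limsup_n\sup_{P\in\mathcal P}\psi(P)\le\beta$. Define $q^\sigma(t)$ in the same way with $\psi(\sigma)$.

**Corollary 1** *(a) Let $(n,k,t)$ vary so that $t\to1$ and $\log\alpha/\log s\to a\in[0,\infty)$. Then $\psi(\sigma)$ tends to $1$ if $a<1$ and to $0$ if $a>1$. The supremum $\sup_P\psi(P)$ tends to $1$ if $a<m$ and to $0$ if $a>m$.*

*(b) As $t\to1$,*
$$q^\sigma(t)\sim\sqrt{2s\log(1/s)},\qquad q^*(t)\sim\sqrt{2\lceil d/2\rceil\,s\log(1/s)} .$$

*(c) If $d\ge3$, there are $t$, $q$ and a fixed $P\in\mathcal P$ such that $\psi(\sigma)<\beta$ and $\psi(P)>1-\beta$ for all large $n$.*

**Proof** In (a) we have $\Lambda=O(\log(1/s))$, so Theorems 1 and 2 apply directly. For fixed $t$ and $q$, we have $\alpha\to\Phi(-q/\sqrt{s(1-s)})$ as $n\to\infty$. When $q=\sqrt{2as\log(1/s)}$, this limit is $s^{a+o(1)}$ as $s\to0$. The exponential lower bounds of Theorem 2 increase with $\alpha$, so they also cover all smaller $q$. This proves (b). For (c), take $1<a<m$, $t$ close to $1$ and $P=P_t$. □

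On $S^2$ the bounds above cannot decide whether $\sigma$ is least favourable. For this we compute an exact limit, which depends on $P$ only through the coverage of the smallest cap containing *two* observations.

**Theorem 3** *Let $d=2$, and fix $1/2<t<1$ and $j=n-k$.*

*(a) Suppose $P$ has a density $f$ bounded away from zero and infinity, and gives every hemisphere probability greater than $s$. Put $G(x)=\mathbb P\{P(C_{2,2})\le x\}$. Then*
$$\lim_{n\to\infty}\frac{\psi(P)}{\psi(\sigma)}=\frac{G(s)}{2s(1-s)}-1\le2 .$$

*(b) There is a spherical harmonic $Y$ such that this limit exceeds $1$ for $f=1+\varepsilon Y$, whenever $\varepsilon\ne0$ is sufficiently small.*

**Proof** *(a)* Let $\omega>s$ be the least probability of a hemisphere. An open hemisphere can be rotated, without gaining observations, until two lie on its boundary. Hence
$$\mathbb P\{\text{some open hemisphere contains at most }j\text{ observations}\}\le n^2B(j;n-2,\omega).\tag{9}$$
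Call a triple *acute* if it spans an acute triangle in $\mathbb R^3$. By its *cap* we mean its smaller candidate. For Borel sets $E\subset[0,1]$, let
$$F(E)=\mathbb P\{X_1,X_2,X_3\text{ is acute and its cap has probability in }E\}.$$
We first show that on $[0,\omega)$ the measure $F$ has density
$$g(x)=3G(x)-6x(1-x).\tag{10}$$

We use the pairing of obtuse triangles with edges, familiar from the Morse theory of Delaunay complexes (Bauer and Edelsbrunner (2017)). Among $n$ observations, let $V_3$ count the acute triples with an empty cap. Let $V_2$ count the pairs whose smallest enclosing cap contains no other observation; each such pair is an edge of the convex hull.

Suppose the origin is interior to the hull, so that all empty caps are smaller than a hemisphere. The centres of the empty caps through the ends of an edge form an arc of the bisecting great circle. This arc joins the centres of the caps of the two adjacent faces. It misses the spherical midpoint of the edge precisely when one of these faces is obtuse at the vertex opposite the edge, and at most one of them can be. So the edges not counted by $V_2$ correspond one-to-one to the obtuse faces:
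$$3n-6-V_2=2n-4-V_3 .$$
Now
$$\mathbb EV_3=\binom n3\int(1-x)^{n-3}F(dx),\qquad \mathbb EV_2-(n-2)=\binom n3\int_0^1(1-x)^{n-3}g(x)\,dx,$$
where the second identity follows by integration by parts. By (9) with $j=0$, the signed measure $\zeta(dx)=F(dx)-g(x)\,dx$ satisfies $\int(1-x)^n\zeta(dx)=O(n^2(1-\omega)^n)$. Its transform $\int(z-1+x)^{-1}\zeta(dx)$ thus extends analytically to $|z|>1-\omega$. Stieltjes inversion shows that $\zeta$ vanishes on $[0,\omega)$, which proves (10).

By Lemma 1(c) and right-continuity, $g(s)\le12s(1-s)$. For $P=\sigma$ we have $G(x)=4x(1-x)$ on $[0,1/2]$, so $g(s)=6s(1-s)$. It now suffices to prove
$$\psi(P)=(g(s)+o(1))J_n,\qquad J_n=\binom n3\int_s^1b(j;n-3,x)\,dx.\tag{11}$$

Fix $s'\in(s,\omega)$. Call a triple *eligible* if it is acute and its cap $H$ satisfies $s<P(H)\le s'$ and $N(H)=j$. The integral in (11) concentrates at $s$, so the expected number of eligible triples is $(g(s)+o(1))J_n$.

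If $H_n$ is smaller than a hemisphere, it is almost surely the cap of an acute triple. Indeed, two-point candidates exceed a hemisphere, and the cap of an obtuse triple can be moved away from all three points and then enlarged. By (9), $H_n$ is at least a hemisphere with probability $o(J_n)$. A union bound over candidates shows that $P(H_n)>s'$ also has probability $o(J_n)$. This proves the upper bound in (11).

For the lower bound, fix $\eta>0$. Discard the eligible triples that have an angle above $\pi/2-\eta$, or an observation inside $H$ within distance $\eta$ of its boundary. Under $\sigma$, the area of the cap of a triple has a bounded density and is independent of its centre and of the shape of the triangle (Miles (1971)). For a given centre, $P(H)$ grows with the area at rate at least $\inf f$. So the nearly right triangles contribute to $F$ a density that tends uniformly to zero with $\eta$. The second condition has conditional probability $O(\eta)$. The expected number of discarded triples is therefore at most $\delta(\eta)J_n$, where $\delta(\eta)\to0$ as $\eta\to0$.

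Consider a remaining triple. Every direction from the centre of $H$ makes an angle of at most $\pi/2-\eta$ with the direction to some vertex. So every sufficiently small displacement of the centre brings it closer to a vertex. Consequently there is $\gamma>0$, not depending on the triple or on $n$, with the following property. Every open cap $H'\ne H$ with $\sigma(H')\ge\sigma(H)$ and $P(H'\setminus H)<\gamma$ contains a vertex and all $j$ observations in $H$.

Conditionally, the other $n-3-j$ observations are i.i.d. from $P$ conditioned to lie outside $H$. Caps form a VC class. So with probability tending to one, uniformly in $H$, every cap $H'$ with $P(H'\setminus H)\ge\gamma$ contains more than $j$ of them. In that event $H_n=H$. Only one triple can have this property, so $\liminf\psi(P)/J_n\ge g(s)-\delta(\eta)$. This proves (11).

*(b)* Let $Y$ be a real spherical harmonic of degree $l\ge1$ with $\int Y^2d\sigma=1$. For small $\varepsilon$, the density $1+\varepsilon Y$ satisfies the conditions of (a). With $\mathsf P_l$ the Legendre polynomial, put
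$$p(v)=\mathsf P_l(1-2v),\qquad\Pi(v)=\int_0^vp(w)\,dw .$$
Under $\sigma$, the centre $u$ and area $v$ of $C_{2,2}$ are independent, $u$ is uniform, and $v$ has density $4(1-2v)$ on $(0,1/2)$. The mean of $Y$ over the boundary of the cap with centre $u$ and area $v$ is $p(v)Y(u)$. Hence, under $\sigma$,
$$\mathbb E[Y(X_i)\mid u,v]=p(v)Y(u),\qquad\mathbb E[Y(X_1)Y(X_2)\mid v]=p(4v(1-v)).$$
The same cap has $P$-probability $v+\varepsilon Y(u)\Pi(v)$. This is at most $s$ exactly when $v\le v(u)$, where
$$v(u)=s-\varepsilon Y(u)\Pi(s)+\varepsilon^2Y(u)^2p(s)\Pi(s)+O(\varepsilon^3).$$
To compute $G(s)$, integrate $1+\varepsilon(Y(X_1)+Y(X_2))+\varepsilon^2Y(X_1)Y(X_2)$ over $\{v\le v(u)\}$. Up to $O(\varepsilon^3)$, the three terms give
$$4s(1-s)+4\varepsilon^2\big[(1-2s)p(s)\Pi(s)-\Pi(s)^2\big],\qquad-8\varepsilon^2(1-2s)p(s)\Pi(s),\qquad\varepsilon^2\Pi(4s(1-s)).$$
Thus $G(s)=4s(1-s)+\varepsilon^2\Gamma_l+O(\varepsilon^3)$, with
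$$\Gamma_l=\Pi(4s(1-s))-4(1-2s)p(s)\Pi(s)-4\Pi(s)^2.\tag{12}$$

It remains to find $l$ with $\Gamma_l>0$. For fixed $\theta\in(0,\pi)$, Laplace's formula (Szegő (1975, Theorem 8.21.2)) states that
$$\mathsf P_l(\cos\theta)=\sqrt{\tfrac{2}{\pi l\sin\theta}}\,\cos\big((l+\tfrac12)\theta-\tfrac\pi4\big)+O(l^{-3/2}).$$
For $1-2v=\cos\theta$, it follows that
$$\Pi(v)=\frac{\mathsf P_{l-1}(\cos\theta)-\mathsf P_{l+1}(\cos\theta)}{2(2l+1)}=\sqrt{\tfrac{\sin\theta}{2\pi}}\;l^{-3/2}\sin\big((l+\tfrac12)\theta-\tfrac\pi4\big)+O(l^{-5/2}).$$
So the last two terms of (12) are $O(l^{-2})$. In the first term the argument of the sine advances in steps of some $\theta\in(0,\pi)$, because $0<4s(1-s)<1$. The sine is therefore at least $\cos(\theta/2)>0$ for infinitely many $l$. Any sufficiently large such $l$ has $\Gamma_l>0$. □

We can now answer the question in the title. Define
$$\Theta_d=\sup\{\psi(P)/\psi(\sigma):\ P\in\mathcal P,\ 2\le k\le n,\ 1/2\le t<1\}.$$

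**Theorem 4** *We have $\Theta_1=1$, $\ 1<\Theta_2<\infty$, and $\Theta_d=\infty$ for $d\ge3$. On $S^2$, for all $2\le k\le n$ and $1/2\le t<1$,*
$$c\min\{1,s^{-1}\Lambda^2\alpha\}\le\psi(\sigma)\le\sup_{P\in\mathcal P}\psi(P)\le K\min\{1,s^{-1}\Lambda^2\alpha\}.$$

**Proof** On the circle, the probability integral transform makes the sample uniform and maps $C_{n,k}$ onto an arc of $\sigma$-measure $P(C_{n,k})$. This arc contains at least $k$ transformed observations, so the shortest such arc is no longer. Hence $\psi(P)\le\psi(\sigma)$. The displayed bounds follow from Theorems 1 and 2(a), and they give $\Theta_2<\infty$. Theorem 3(b) gives $\Theta_2>1$, and Corollary 1(c) settles $d\ge3$. □

## 4 Numerical example and open cases

Take $d=2$ and $t=0.9$. For $l=1$, formula (12) gives $\Gamma_1=-0.0324$. For $l=6$ we have $p(0.1)\approx-0.39180$, $\Pi(0.1)\approx-0.00615$ and $\Pi(0.36)\approx0.02299$, so $\Gamma_6\approx0.0151$. To second order in $\varepsilon$, the limit in Theorem 3 is then $1-0.18\,\varepsilon^2$ for $l=1$ and about $1+0.084\,\varepsilon^2$ for $l=6$. The uniform distribution is thus a saddle point: a single mild mode lowers the error probability, and a ripple of degree six raises it.

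We have not determined the value of $\Theta_2$, and the constants in our proofs are not suitable for numerical calibration. On $S^2$, strict inequality $\psi(P)>\psi(\sigma)$ is proved only for fixed $n-k$ and large $n$. For $k=\lceil nt+q\sqrt n\rceil$ we obtain only the comparison up to a constant factor. For $d\ge3$, the exact power of $\Lambda$ remains open.

## References

Adler, R. J. and G. Samorodnitsky (1987). Tail behaviour for the suprema of Gaussian processes with applications to empirical processes. *Ann. Probab.* **15**, 1339–1351.

Bauer, U. and H. Edelsbrunner (2017). The Morse theory of Čech and Delaunay complexes. *Trans. Amer. Math. Soc.* **369**, 3741–3762.

Calafiore, G. C. (2026). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Chazelle, B. and E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* **4**, 467–489.

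Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**, 387–421.

Di Bucchianico, A., J. H. J. Einmahl, and N. A. Mushkudiani (2001). Smallest nonparametric tolerance regions. *Ann. Statist.* **29**, 1320–1343.

Ezra, E. (2014). Shallow packings in geometry. arXiv:1412.5215.

Frey, J. (2010). Data-driven nonparametric tolerance sets. *J. Nonparametr. Stat.* **22**, 169–180.

Frey, J. (2013). Data-driven nonparametric prediction intervals. *J. Statist. Plann. Inference* **143**, 1039–1048.

Janson, S. (1986). Random coverings in several dimensions. *Acta Math.* **156**, 83–118.

Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–295.

Kupavskii, A. and N. Zhivotovskiy (2020). When are epsilon-nets small? *J. Comput. System Sci.* **110**, 22–36.

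Lee, D.-T. (1982). On $k$-nearest neighbor Voronoi diagrams in the plane. *IEEE Trans. Comput.* **31**, 478–487.

Li, Y., P. M. Long, and A. Srinivasan (2001). Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* **62**, 516–527.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* **17**, 179–184.

Miles, R. E. (1971). Random points, sets and tessellations on the surface of a sphere. *Sankhyā Ser. A* **33**, 145–174.

Mushkudiani, N. A. (2000). Small nonparametric tolerance regions for directional data. *SPOR-Report 2000-06, Eindhoven University of Technology.*

Scott, C. D. and R. D. Nowak (2006). Learning minimum volume sets. *J. Mach. Learn. Res.* **7**, 665–704.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society, Providence.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22**, 28–76.

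Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions – the continuous case. *Ann. Math. Stat.* **18**, 529–539.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Stat.* **12**, 91–96.

Zubkov, A. M. and A. A. Serov (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* **57**, 539–544.
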